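# Minimax Difference-in-Differences Estimation of Proportional Effect Curves for Bounded Outcomes with Unit-Specific Seasonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences studies often report percentage effects after dividing each unit's outcomes by its pre-intervention average. Hettinger, Lee and Mitra do so when applying their multiply robust effect curve estimator to one baseline year of 13 calendar periods. The divisor is noisy, and we determine how much of the resulting error can be removed. We assume that each of $n$ units has its own mean in each of $M$ calendar periods, that these means repeat over $K$ baseline years, that noise is independent, and that outcomes lie in a known range $[1,R]$. With one year, dividing by the average has exactly the smallest possible worst-case bias. For fixed $K$, its worst-case bias is of order $1/(KM)$, whereas the optimum is of order $M^{-K}$, with a constant that we find. For a $\beta$-smooth curve, known propensity scores satisfying positivity, and $R<8M+1$, the minimax error is of order
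$$n^{-\beta/(2\beta+1)}+(1/K+1/M)\,\rho^{-K},\qquad \rho=\exp\operatorname{arcosh}\Big(1+\frac{2M}{R-1}\Big),$$
uniformly in $n$, $K$ and $M$. A multiply robust estimator attains this rate. For $R>8M+1$ the formula can fail by a power of $n$, and we give the correct rate up to logarithmic factors.

## 1 Introduction

Units exposed to a policy differ in size, so effects are often expressed relative to a unit's usual outcome (see Chen and Roth, 2024). The usual outcome is not observed. It is estimated from a short baseline in which recurring seasonal variation is mixed with noise.

Hettinger, Lee and Mitra (2024; henceforth HLM) extend the method of Kennedy et al. (2017) to difference-in-differences (DiD) designs with a continuous exposure. Their estimator of a twice differentiable effect curve has error of order $n^{-2/5}$, plus two products of nuisance errors. In their study of the Philadelphia beverage tax, they match 13 four-week periods on calendar time and divide each store's sales by its 2016 average. Their theory takes the scaled outcome as given. If the effect of interest is relative to a store's expected sales, the scaling adds a bias that neither more stores nor correct nuisance models remove.

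This is an incidental parameter problem. Analytical and jackknife corrections remove its leading terms in long panels (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). In discrete choice panels, identified sets can shrink exponentially with panel length (Chernozhukov et al., 2013; Davezies et al., 2021), and Beyhum et al. (2026) construct estimators with exponentially small bias. Minimax rates are also known for the mixing distribution in binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; Lee and Kennedy, 2026). These rates concern latent parameters of fixed dimension. A seasonal profile has $M$ coordinates, each observed only $K$ times, and we know of no published matching bounds for this case.

Here we give such bounds for outcomes in a known range $[1,R]$ with independent noise. With one baseline year, no method has smaller worst-case bias than the scaling used by HLM. Each further year permits an improvement by a factor of order $M$, which simple averaging misses. We obtain the minimax rate jointly in $n$, $K$ and $M$ when $R<8M+1$, and show that the constant $8M+1$ cannot be raised. The general strategy pairs polynomial approximation with moment matching, as in Lepski et al. (1999) and Cai and Low (2011). The main work is to control the bias and the size of the estimator together, uniformly in the dimension $M$.

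Section 2 states the model and results. Section 3 evaluates them for the design of the beverage tax study, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 Methods

### 2.1 Setting

We observe $n$ independent and identically distributed units. Each has covariates $\mathbf X$, an intervention indicator $A$ and, if $A=1$, an exposure $D\in[0,1]$. Baseline outcomes $\mathbf Y_0=(Y_{0km})$ are recorded in years $k=1,\dots,K$ and calendar periods $m=1,\dots,M$. Outcomes $\mathbf Y_1=(Y_{1m})$ are recorded in the following year. Their averages are $\bar Y_0$ and $\bar Y_1$. Let $U$ collect unobserved characteristics and put $\mathcal U=(\mathbf X,A,D,U)$.

**Assumption 1 (Unit-Specific Seasonality).** Observed outcomes lie in $[1,R]$ for a known $R>1$. Given $\mathcal U$, the $KM$ baseline outcomes and the vector $\mathbf Y_1$ are mutually independent, and $E[Y_{0km}\mid\mathcal U]=\alpha_m$ does not depend on $k$.

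Outcomes may first be divided by a known function of $\mathbf X$, so the lower limit of one is a normalization. The *size* of a unit is $\alpha=M^{-1}\sum_m\alpha_m$. Our target is
$$\Psi(\delta)=E[\mu_1(\delta,\mathbf X)-\mu_0(\mathbf X)\mid A=1],\tag{1}$$
where $\mu_1(d,\mathbf X)=E[\bar Y_1/\alpha\mid A=1,D=d,\mathbf X]$ and $\mu_0(\mathbf X)=E[\bar Y_1/\alpha\mid A=0,\mathbf X]$. Suppose HLM's identification assumptions hold for the outcomes $\bar Y_t/\alpha$. Since $E[\bar Y_0/\alpha\mid\mathcal U]=1$, their Theorem 1 shows that (1) is the average proportional effect of exposure $\delta$ on the treated:
$$\Psi(\delta)=E\big[(\bar Y_1^{(1,\delta)}-\bar Y_1^{(0,\emptyset)})/\alpha\mid A=1\big].$$

**Assumption 2 (Positivity).** For some $\epsilon>0$, the propensity score satisfies $\epsilon\le\pi_A(\mathbf x)\le1-\epsilon$, and the exposure density satisfies $\epsilon\le\pi_D(d\mid\mathbf x)\le1/\epsilon$.

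**Assumption 3 (Smoothness).** For some $\beta,L>0$ and $r=\lceil\beta\rceil-1$, we have $|\Psi^{(r)}(d)-\Psi^{(r)}(d')|\le L|d-d'|^{\beta-r}$ on $[0,1]$.

Fix $\delta\in(0,1)$ and any law of $(\mathbf X,A,D)$ satisfying Assumption 2. Let $\mathcal P$ contain all models with this law that satisfy Assumptions 1 and 3. The notation $\asymp$ means that a ratio is bounded above and below by positive constants. Unless stated otherwise, constants depend only on $R,\beta,L,\epsilon,\delta$ and the kernel introduced below.

An example shows why we scale by $\alpha$ rather than by $\bar Y_0$. Suppose the policy does nothing, and all outcomes of a unit are independent and identically distributed given $\mathcal U$. Then $\Psi\equiv0$, but
$$E[\bar Y_1/\bar Y_0\mid\mathcal U]=1+E\big[(\bar Y_0-\alpha)^2/(\alpha\bar Y_0)\mid\mathcal U\big].$$
Volatility that varies with exposure therefore produces a spurious curve. Placebo curves do not reveal it, because each contrast $(Y_{0km}-Y_{0km'})/\bar Y_0$ has conditional mean zero by exchangeability.

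### 2.2 Identification

A *weight* is a bounded function $W$ of $\mathbf Y_0$, used in place of $1/\alpha$. Define $\mu_1^W$, $\mu_0^W$ and $\Psi^W$ by replacing $\bar Y_1/\alpha$ with $W\bar Y_1$ in (1). These are functionals of the observed law. If $E[W\mid\mathcal U]-1/\alpha$ always lies in $[b_-,b_+]$, where $b_-\le0\le b_+$, then both $\mu_1^W-\mu_1$ and $\mu_0^W-\mu_0$ lie in $[Rb_-,Rb_+]$. Hence
$$|\Psi^W-\Psi|\le R(b_+-b_-).\tag{2}$$

HLM use $W=1/\bar Y_0$. Let $\mathcal B=\sup_{\mathcal P}|\Psi^W(\delta)-\Psi(\delta)|$ be the worst-case bias of this choice. Let $\mathcal I$ be half the supremum of the difference in $\Psi(\delta)$ between two members of $\mathcal P$ with the same observed law. Thus $\mathcal I$ is the smallest worst-case error achievable with unlimited units. Put
$$\lambda=\frac{2M}{R-1},\qquad\rho=1+\lambda+\sqrt{\lambda^2+2\lambda},\qquad c_K=\Big(\frac{R-1}4\Big)^{K-1}\max_{1\le y\le R}\frac{(y-1)(R-y)}{y^{K+2}}.$$

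**Theorem 1 (Limits of Identification).** *In the model $\mathcal P$:*

*(a) If $K=1$, then $\mathcal I=\mathcal B$ for every $M$ and $R$.*

*(b) For fixed $K$ and $R$, as $M\to\infty$,*
$$\mathcal B\sim\frac{R\,c_1}{KM},\qquad\mathcal I\sim\frac{R\,c_K}{M^K}.$$

*(c) Uniformly in $K,M\ge1$, we have $\mathcal I\asymp(1/K+1/M)\,\rho^{-K}$.*

Appendix B gives the proof. Part (a) reflects the fact that a single year cannot separate noise from seasonality. With $K$ years, polynomials of degree at most $K$ in each $\alpha_m$ can be estimated without bias. In the expansion of $1/\alpha$, the first remaining terms involve one calendar period $K+1$ times, and together they have order $M^{-K}$.

The models used for the lower bounds satisfy HLM's parallel trends assumptions for $\bar Y_t/\alpha$. Their baseline data have the same law in both groups and at every exposure, so no placebo test distinguishes them.

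### 2.3 Multiply Robust Estimator

Let $H$ be a bounded kernel supported on $[-1,1]$, with $\int H=1$ and $\int u^jH(u)\,du=0$ for integers $1\le j<\beta$. For $h\le\min(\delta,1-\delta)$, write $H_h(d)=h^{-1}H((d-\delta)/h)$. Estimation has three steps.

1. Choose a weight and set $V=W\bar Y_1$. Appendix A constructs the weights we use.
2. On an independent sample, estimate $\pi_A$, $\pi_D$, $\mu_0^W$ and $\mu_1^W$.
3. With $\mathbb P_n$ denoting the sample mean, set $\hat\Psi(\delta)=\mathbb P_n\varphi/\max(\mathbb P_nA,\epsilon)$, where

$$\begin{aligned}\varphi={}&A\Big[\int H_h(u)\hat\mu_1(u,\mathbf X)\,du-\hat\mu_0(\mathbf X)+\frac{H_h(D)}{\hat\pi_D(D\mid\mathbf X)}\{V-\hat\mu_1(D,\mathbf X)\}\Big]\\&-(1-A)\frac{\hat\pi_A(\mathbf X)}{1-\hat\pi_A(\mathbf X)}\{V-\hat\mu_0(\mathbf X)\}.\end{aligned}$$

Step 3 is a kernel-weighted form of HLM's estimator. Let $r_A$ and $s_0$ be the $L_2(P_{\mathbf X})$ errors of $\hat\pi_A$ and $\hat\mu_0$. Let $r_D$ and $s_1$ be the suprema of the corresponding errors of $\hat\pi_D(d\mid\cdot)$ and $\hat\mu_1(d,\cdot)$ over $|d-\delta|\le h$.

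**Theorem 2 (Multiple Robustness).** *Suppose Assumptions 1–3 hold, $|W|\le w$ with $w\ge1$, and $|E[W\mid\mathcal U]-1/\alpha|\le b$. Suppose also that $\hat\pi_D\ge\epsilon$, $0\le\hat\pi_A\le1-\epsilon$ and $|\hat\mu_0|,|\hat\mu_1|\le Rw$. Then, given the nuisance estimates,*
$$E|\hat\Psi(\delta)-\Psi(\delta)|\le C\Big(h^\beta+b+\frac w{\sqrt{nh}}+r_Ds_1+r_As_0\Big).$$

The proof, in Appendix C, is the usual product-bias calculation. The two products vanish in the same nine of sixteen specification patterns as for HLM's estimator. It remains to make $b$ small without making $w$ large.

### 2.4 Minimax Rates

Let $\mathcal R_n=\inf_{\hat\Psi}\sup_{\mathcal P}E|\hat\Psi-\Psi(\delta)|$. The infimum is over all estimators, which may use the true $\pi_A$ and $\pi_D$.

**Theorem 3 (Minimax Rate).** *Uniformly over $n,K,M\ge1$ with $R<8M+1$,*
$$\mathcal R_n\asymp n^{-\beta/(2\beta+1)}+\Big(\frac1K+\frac1M\Big)\rho^{-K}.$$
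*The estimator of Section 2.3 attains this rate. It also does so with estimated nuisance functions as in Theorem 2, provided $r_Ds_1+r_As_0$ is at most of this order.*

For $\beta=2$ and fixed $K$, the rate $n^{-2/5}$ is therefore attainable exactly when $M$ is at least of order $n^{2/(5K)}$. Dividing by $\bar Y_0$ requires order $n^{2/5}$.

For wider ranges, a weight that removes all avoidable bias can be too variable. Define
$$\Gamma(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s),\qquad0\le s\le1,$$
and let $k_*$ be the largest $k\in\{0,\dots,K\}$ such that $\rho^{k/\beta}e^{2K\Gamma(k/K)}\le n$.

**Theorem 4 (Wide Ranges).** *If $R\ge8M+1$, then for all $n\ge2$ and $K\ge1$,*
$$c\,\{n^{-\beta/(2\beta+1)}+\rho^{-k_*}\}\le\mathcal R_n\le C(\log n)^{2M+1}\{n^{-\beta/(2\beta+1)}+\rho^{-k_*}\}.$$
*Suppose further that $R>8M+1$, $M$ is fixed, and $K/\log n\to\kappa\in(0,\infty)$. Let $s_*\in(0,1)$ solve $\Gamma(s_*)=s_*\log\rho$. Then $\mathcal R_n=n^{-\beta/(2\beta+1)+o(1)}$ if and only if*
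$$\kappa\ge\frac1{s_*}\cdot\frac\beta{(2\beta+1)\log\rho}.$$

Appendix D proves both theorems. By Theorem 1(c), $\mathcal I$ is already negligible once $\kappa>\beta/\{(2\beta+1)\log\rho\}$. Between these two values of $\kappa$, the curve is identified far more precisely than the usual sampling error, yet every estimator loses a power of $n$. The formula in Theorem 3 thus fails whenever $R>8M+1$.

### 2.5 Serial Dependence

Order the $(K+1)M$ outcomes in time. Say that noise has *range $q$* if, given $\mathcal U$, the outcomes up to any time $t$ are independent of those from time $t+q$ onward.

**Theorem 5 (Finite-Range Dependence).** *Replace independence in Assumption 1 by noise of range $q\le M/2$. There is a weight with $|W|\le1$, independent of $\mathbf Y_1$ given $\mathcal U$, such that*
$$|E[W\mid\mathcal U]-1/\alpha|\le\frac{R+1}2\Big\{\frac{(R-1)q}M\Big\}^K.$$
*If $q$ divides $M$, the minimax risk is of order $n^{-\beta/(2\beta+1)}+(q/M)^K$, with constants that may also depend on $K$.*

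Appendix E gives the proof.

## 3 Implications for the Beverage Tax Design

The Philadelphia study has $M=13$ and $K=1$. In our model, Theorem 1(a) shows that its scaling is optimal for worst-case bias. Theorem 3 covers this calendar for every $R<105$. Table 1 shows what further baseline years would offer.

**Table 1.** Leading terms from Theorem 1(b) at $M=13$, in percentage points. These are asymptotic approximations.

| Baseline years | $\mathcal B$, $R=2$ | $\mathcal I$, $R=2$ | $\mathcal B$, $R=4$ | $\mathcal I$, $R=4$ |
|---|---|---|---|---|
| 1 | 1.5 | 1.5 | 11.7 | 11.7 |
| 2 | 0.74 | 0.023 | 5.8 | 0.50 |
| 3 | 0.49 | 0.0004 | 3.9 | 0.023 |

A second year halves the leading bias of averaging, while the best weight reduces it more than twentyfold in both cases. The entries are worst cases. They do not estimate the bias in HLM's analysis, whose data we have not examined.

## 4 Discussion

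When units have their own seasonal patterns, calendar periods and years play different roles. The number of periods sets the base of the unavoidable bias, and the number of years sets its exponent. With one year, improving on HLM's scaling in the worst case requires further assumptions, such as a shared seasonal profile. With several years, a different weight gives a faster rate in $M$ and keeps multiple robustness.

Our results require a known outcome range and seasonal means that are stable across baseline years. The constants in Theorems 1(c), 3 and 4 are not optimized and may be large, and Theorem 4 leaves a logarithmic gap. Finally, an analyst who targets the observed ratio $\bar Y_1/\bar Y_0$, and accepts parallel trends for it, can use HLM's theory unchanged.

## Appendix A: Construction of the Weights

Expectations of weights are conditional on $\mathcal U$, and the *bias* of a weight is $|EW-1/\alpha|$.

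**Lemma 1.** *(i) There is a weight with bias at most $C(1/K+1/M)\rho^{-K}$. If $R<8M+1$, it can be chosen with $|W|\le C$.*

*(ii) If $R\ge8M+1$ and $0\le k\le K$, there is a weight with bias at most $C(k+1)^{2M+1}\rho^{-k}$ and*
$$|W|\le C(k+1)^{2M+1}\max\{1,\rho^{-k}e^{K\Gamma(k/K)}\}.$$

### A.1 A random walk expansion

Put $a=2/(R-1)$, so that $\lambda=aM$. Let $Z_{km}=1-a(Y_{0km}-1)\in[-1,1]$ have mean $z_m$. Write $x_m=1-z_m$ and $x_+=\sum_mx_m$. Then
$$f(\mathbf z):=\frac1\alpha=\frac\lambda{\lambda+x_+}=\int_0^\infty\lambda e^{-\lambda t}\prod_me^{-tx_m}\,dt.\tag{A1}$$

For a polynomial $p$ of degree at most $K$, obtain $\hat p_m$ by replacing $z^r$ with the average of $\prod_{k\in F}Z_{km}$ over all sets $F$ of $r$ years. Then $E\hat p_m=p(z_m)$, and statistics from different periods are independent.

Let $T_l(\cos\theta)=\cos l\theta$ for $l\in\mathbb Z$. A simple symmetric random walk that jumps at rate one is at $l$ at time $t$ with probability
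$$\phi_l(t)=e^{-t}\sum_{j\ge0}\frac{(t/2)^{2j+|l|}}{j!\,(j+|l|)!}.$$
Write $\rho(u)=1+u+\sqrt{u^2+2u}$, so that $\rho=\rho(\lambda)$. The characteristic function of the walk and the Fourier series of $1/(1+u-\cos\theta)$ give
$$e^{-t(1-z)}=\sum_{l\in\mathbb Z}\phi_l(t)T_l(z),\qquad\int_0^\infty e^{-ut}\phi_l(t)\,dt=\frac{\rho(u)^{-|l|}}{\sqrt{u^2+2u}}.\tag{A2}$$

Let $\mathbf S$ hold the positions of $M$ independent walks at a common exponential time of rate $\lambda$. Then
$$f(\mathbf z)=\sum_{\mathbf l\in\mathbb Z^M}P(\mathbf S=\mathbf l)\prod_mT_{l_m}(z_m),\qquad P(S_m=l)=\frac{\rho-1}{\rho+1}\rho^{-|l|}.\tag{A3}$$
For a subset $\Lambda$ of the box $\square=\{-K,\dots,K\}^M$, define
$$W_\Lambda=\sum_{\mathbf l\in\Lambda}P(\mathbf S=\mathbf l)\prod_m\hat T_{l_m,m}.$$
Its bias is at most $P(\mathbf S\notin\Lambda)$.

### A.2 Size of the estimated polynomials

Let $\nu$ be the arcsine law on $[-1,1]$. By *two-point noise* we mean that the $Z_{km}$ are independent signs with means $z_m$. Put $\gamma_l=\prod_{i=1}^l(K-i+1)/(K+i)$, which is zero for $l>K$.

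The expansion $\Gamma(s)=\sum_{i\ge1}s^{2i}/\{2i(2i-1)\}$ and the value $\Gamma(1)=\log2$ imply
$$\Gamma(s)\le s^2\log2,\qquad\sum_m\Gamma(|s_m|)\le\Gamma(\|\mathbf s\|)\quad\text{if }\|\mathbf s\|\le1,\tag{A4}$$
where $\|\cdot\|$ is the Euclidean norm.

**Lemma 2.** *Consider one period with $z\sim\nu$ and two-point noise, and let $J$ count its positive signs. For $l\ge1$,*
$$E\big[E\{T_l(z)\mid J\}^2\big]=\gamma_l/2.$$
*For $1\le l\le K$, we have $\gamma_l\le e^{-2K\Gamma((l-1)/K)}$. For $0\le l\le K$, we have $|\hat T_l|\le4(l+1)e^{K\Gamma(l/K)}$ on all of $[-1,1]^K$.*

The first statement is the beta-binomial diagonalization (see Diaconis et al., 2008). Vinayak et al. (2019) bound $|\hat T_l|$ by $(K+1)e^{l^2/K}$; we need the exponent $\Gamma$.

*Proof.* The operator $g\mapsto E[E\{g(z)\mid J\}\mid z]$ is self-adjoint on $L_2(\nu)$. The variable $p=(1+z)/2$ is Beta$(1/2,1/2)$, so
$$E[p^l\mid J]=\prod_{i=1}^l\frac{J+i-1/2}{K+i}.$$
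The operator therefore maps $p^l$ to $\gamma_lp^l$ plus terms of lower degree. Hence the orthogonal polynomial $T_l$ is an eigenfunction with eigenvalue $\gamma_l$. The first statement follows from $\int T_l^2\,d\nu=1/2$.

For $1\le l\le K$,
$$-\log\gamma_l=\sum_{i=0}^{l-1}\log\frac{K+i}{K-i}+\log\frac{K+l}K,\qquad2K\Gamma(l/K)=\int_0^l\log\frac{K+y}{K-y}\,dy.$$
Comparing the sum with the integral gives
$$2K\Gamma((l-1)/K)\le-\log\gamma_l\le2K\Gamma(l/K)+\log2.$$

The statistic $\hat T_l$ is affine in each argument, so $|\hat T_l|$ is largest at a vector of signs. There it depends only on $J$, and completeness of the binomial family gives $\hat T_l=E\{T_l(z)\mid J\}/\gamma_l$. Its second moment is thus $1/(2\gamma_l)$. The density of $\nu$ is at least $2/\pi$ times the uniform density, so each value of $J$ has probability at least $2/\{\pi(K+1)\}$. Consequently,
$$|\hat T_l|\le\sqrt{(K+1)/\gamma_l}\le2\sqrt K\,e^{K\Gamma(l/K)}.$$
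This suffices if $K\le l^2$. Otherwise, $\hat T_l$ is the average of the same statistic over subsets of $l^2$ years, and each term is at most $2l\,e^{l^2\Gamma(1/l)}\le4l$ in absolute value. The case $l=0$ is trivial. ∎

### A.3 Proof of Lemma 1 for large $M$

Set $\tilde T_l=T_l$ for $0\le l\le K$, and
$$\tilde T_{K+i}=T_K+i(T_K-T_{K-1}),\qquad i\ge1.$$
Summing the identity $T_{l+1}-2T_l+T_{l-1}=-2(1-z)T_l$ twice gives $|T_{K+i}-\tilde T_{K+i}|\le i(i+1)(1-z)$ on $[-1,1]$. The polynomial $p_t=\sum_l\phi_l(t)\tilde T_{|l|}$ has degree at most $K$ and satisfies
$$|p_t(z)-e^{-t(1-z)}|\le(1-z)\sigma(t),\qquad\sigma(t)=2\sum_{i\ge1}i(i+1)\phi_{K+i}(t).$$

Condition on the number $N$ of jumps made by time $t$. If $N\le K$, the contribution to $p_t$ is $z^N$, whose estimate is bounded by one. If $N>K$, the contribution is an average of polynomials $\tilde T_l$ with $l\le N$. The absolute coefficients of $\tilde T_l$ sum to at most $3^l$, by the Chebyshev recurrence and $2i+1\le3^i$. Since also $i(i+1)\le3^i$, we obtain
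$$|\hat p_{t,m}|\le1+\omega(t),\qquad\sigma(t)\le\omega(t),\qquad\omega(t):=\sum_{N>K}\frac{(3t)^N}{N!}.$$

Let $\eta=\min(1/5,a/2)/162$ and $t_1=\min(t,1)$. For $t\le\eta K$, the bound $N!\ge(K/3)^N$ for $N>K$ gives
$$\omega(t)\le2(9t/K)^2\le\min(1/5,a/2)\,t_1.$$
Define
$$W=\int_0^{\eta K}\lambda e^{-\lambda t}\prod_m\hat p_{t,m}\,dt.$$
Then $|W|\le\int_0^\infty\lambda e^{-\lambda t}e^{Mat/2}\,dt=2$.

To bound the bias, note that $e^{-y}\le1-2y/5$ on $[0,2]$. For $t\le\eta K$, both $e^{-tx_m}$ and $|p_t(z_m)|$ are therefore at most $e^{-t_1x_m/5}$. Replacing one factor at a time yields
$$\Big|\prod_mp_t(z_m)-e^{-tx_+}\Big|\le\sigma(t)\,e^{2/5}x_+e^{-t_1x_+/5}\le3\sigma(t)(1+1/t).$$
The series for $\phi_l$ shows that $\phi_l(t)/t\le\phi_{l-1}(t)/(2l)$ for $l\ge1$. By (A1) and (A2), the bias is at most
$$e^{-\lambda\eta K}+6\sum_{i\ge1}i(i+1)\Big(\rho^{-K-i}+\frac{\rho^{-K-i+1}}K\Big).$$

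Choose $M_0>(R-1)/8$, depending only on $R$, so that $e^{\lambda\eta}\ge\rho^2$ for all $M\ge M_0$. For these $M$, the first term is at most $\rho^{-K-1}$. As $\rho\ge1+aM$, part (i) follows for $M\ge M_0$.

### A.4 Proof of Lemma 1 for $M<M_0$

Only finitely many values of $M$ remain, so constants may depend on $M$. We truncate by Euclidean degree, an idea of Trefethen (2017).

Let $r=\|\mathbf l\|>0$, and take $\mathbf v$ in the direction of $\mathbf l$ with $\|\mathbf v\|=r\log\rho/(r+1)$. The power series of $\cosh$, its convexity, and $\cosh\log\rho=1+\lambda$ give
$$\sum_m(\cosh v_m-1)\le\cosh\|\mathbf v\|-1\le\frac{\lambda r}{r+1}.$$
Thus $Ee^{\mathbf v\cdot\mathbf S}=\lambda/\{\lambda-\sum_m(\cosh v_m-1)\}\le r+1$. Markov's inequality gives
$$P(\mathbf S=\mathbf l)\le(r+1)\rho^{1-r},\tag{A5}$$
which also holds at $r=0$.

By (A3), $W_\square$ has bias at most $M\rho^{-K}$. This proves the first claim of (i).

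If $R<8M+1$, then $\lambda>1/4$ and $\rho>2$. Choose $\vartheta>1$ with $2^\vartheta<\rho$, and let $\Lambda=\{\mathbf l\in\square:\|\mathbf l\|\le\vartheta K\}$. For $r>\vartheta K$ we have $\rho^{-r}\le\rho^{-K}\rho^{-(1-1/\vartheta)r}$, so (A5) bounds the additional bias by $C\rho^{-K}$. On $\Lambda$, Lemma 2 and (A4) give $\prod_m|\hat T_{l_m,m}|\le4^M(r+1)^M2^{\vartheta r}$. Hence
$$|W_\Lambda|\le C\sum_{\mathbf l\in\mathbb Z^M}(1+\|\mathbf l\|)^{M+1}(2^\vartheta/\rho)^{\|\mathbf l\|}\le C.$$

For (ii), take $\Lambda=\{\mathbf l:\|\mathbf l\|\le k\}$. Summing (A5) outside $\Lambda$ bounds the bias by $C(k+1)^{M+1}\rho^{-k}$. The set $\Lambda$ has at most $(2k+1)^M$ points, so Lemma 2, (A4) and (A5) give
$$|W_\Lambda|\le C(k+1)^{2M+1}\max_{0\le r\le k}\rho^{-r}e^{K\Gamma(r/K)}.$$
Since $\Gamma$ is convex, the maximum occurs at an endpoint. ∎

## Appendix B: Proof of Theorem 1

A *population* is a law for $(U,\mathbf Y_0)$ satisfying Assumption 1.

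**Lemma 3.** *If populations $Q_0$ and $Q_1$ give $\mathbf Y_0$ the same law, then $\mathcal I\ge R\,|E_{Q_1}[1/\alpha]-E_{Q_0}[1/\alpha]|$.*

*Proof.* Set all observed post-intervention outcomes to $R$. Draw treated units from $Q_1$ and controls from $Q_0$, regardless of $\mathbf X$ and $D$. Then $\Psi$ is the constant $R(E_{Q_1}[1/\alpha]-E_{Q_0}[1/\alpha])$. Exchanging the populations reverses its sign and preserves the observed law. ∎

Both parallel trends assumptions hold in these models if, for treated units, we set $\bar Y_1^{(1,d)}=R$ and $\bar Y_1^{(0,\emptyset)}=\alpha R\,E[1/\alpha\mid A=0]$.

With two-point noise, the likelihood has degree at most $K$ in each $z_m$. Lemma 3 therefore applies whenever the $z_m$ are drawn independently, with first $K$ moments that agree between the two populations.

**Part (a).** Let $b_*$ be the supremum of $E[1/\bar Y_0]-1/\alpha$ over the permitted baseline laws of a single unit. The difference is nonnegative by Jensen's inequality, so (2) gives $\mathcal B\le Rb_*$. Taking noiseless controls, treated units near the supremum and $\bar Y_1=R$ shows that $\mathcal B=Rb_*$ for every $K$.

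Now let $K=1$ and let $F$ be any product law on $[1,R]^M$. In $Q_0$, every unit has $\mathbf Y_0\sim F$ given $U$. In $Q_1$, the seasonal profile is drawn from $F$ and observed without noise, so $\alpha=\bar Y_0$. Lemma 3 gives $\mathcal I\ge Rb_*$. Since $\mathcal I\le\mathcal B$, equality holds.

**Part (b).** Constants here may depend on $K$. For a single unit,
$$E[1/\bar Y_0]-\frac1\alpha=E\frac{(\bar Y_0-\alpha)^2}{\alpha^2\bar Y_0}=\frac{\operatorname{Var}(\bar Y_0)}{\alpha^3}+O(M^{-3/2}).$$
Each outcome has variance at most $(\alpha_m-1)(R-\alpha_m)$. By concavity, $\operatorname{Var}(\bar Y_0)\le(\alpha-1)(R-\alpha)/(KM)$, with equality for a flat profile and two-point noise. This proves the claim about $\mathcal B$.

Next let $f_\square=EW_\square$. A walk can leave $[-K,K]$ only by making exactly $K+1$ jumps of the same sign or at least $K+2$ jumps. Uniformly in $z$ and $t$, it follows that
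$$\sum_{|l|>K}\phi_l(t)T_l(z)=\frac{2^{-K}t^{K+1}}{(K+1)!}e^{-t(1-z)}T_{K+1}(z)+O(t^{K+2}).$$
The indicator of $\mathbf S\notin\square$ differs from $\sum_m1\{|S_m|>K\}$ by at most the number of pairs of coordinates outside $[-K,K]$. The expected number of such pairs is $O(M^2\lambda^{-2K-2})=O(M^{-K-1})$. Integrating over $t$ now gives, uniformly in $\mathbf z$,
$$f-f_\square=M^{-K}\Big\{g(\bar z)\frac1M\sum_mT_{K+1}(z_m)+O(1/M)\Big\},\tag{B1}$$
where $g(\bar z)=2^{-K}a^{-K-1}\alpha^{-K-2}$ and $\alpha=1+(1-\bar z)/a$. Since $1-\bar z^2=a^2(\alpha-1)(R-\alpha)$, the maximum of $g(z)(1-z^2)$ is $c_K/2$. It is attained at some $z_*\in(-1,1)$.

For the upper bound, let $\bar Z$ be the average of all $Z_{km}$ and use
$$W=W_\square+M^{-K}g(\bar Z)\frac1M\sum_m\big(2\bar Z\,\hat T_{K,m}-\bar Z^2\,\hat T_{K-1,m}\big).$$
The statistics $\hat T$ are bounded and $E|\bar Z-\bar z|\le M^{-1/2}$. Therefore
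$$f-EW=M^{-K}\Big\{g(\bar z)\frac1M\sum_m(T_{K+1}-2\bar zT_K+\bar z^2T_{K-1})(z_m)+O(M^{-1/2})\Big\}.$$
With $z_m=\cos\theta$, the summand is the real part of $e^{i(K-1)\theta}(e^{i\theta}-\bar z)^2$. Its absolute value is at most $1-2\bar zz_m+\bar z^2$, which averages to $1-\bar z^2$. The bias is thus at most $(c_K/2+o(1))M^{-K}$, and (2) gives $\mathcal I\le(Rc_K+o(1))M^{-K}$.

For the lower bound we use a result of Skibinsky (1967); see also Dette and Studden (1997, Chapter 1). The canonical moments $p_1,\dots,p_K\in(0,1)$ of a law on $[0,1]$ can be chosen freely and determine its first $K$ moments, with $p_1$ the mean. Given them, moment $K+1$ ranges over a closed interval of length $\prod_ip_i(1-p_i)$.

Take $p_1=(1+z_*)/2$ and all other $p_i=1/2$, and rescale to $[-1,1]$. We obtain two laws with mean $z_*$ and the same first $K$ moments, whose next moments differ by $2^{1-K}(1-z_*^2)$. Their integrals of $T_{K+1}$ differ by $2(1-z_*^2)$.

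Draw the $z_m$ independently from one law or the other, with two-point noise. The two expectations of $f_\square$ agree. By (B1) and the law of large numbers, those of $f$ differ by $(c_K+o(1))M^{-K}$. Lemma 3 completes part (b).

**Part (c).** The upper bound follows from Lemma 1(i) and (2).

For the lower bound, let $j=\lceil M/K\rceil$ and set $z_m=1$ for $m>j$. Draw the other coordinates independently from $\nu$ in $Q_0$ and from $(1+T_{K+1})\,d\nu$ in $Q_1$, with two-point noise. The first $K$ moments agree by orthogonality. Put $u=\lambda+j-1$. By (A1), (A2) and $\phi_0(t)\ge e^{-t}$,
$$\begin{aligned}E_{Q_1}f-E_{Q_0}f&=\int_0^\infty\lambda e^{-\lambda t}\{(\phi_0+\phi_{K+1})^j-\phi_0^j\}\,dt\\&\ge j\int_0^\infty\lambda e^{-ut}\phi_{K+1}\,dt=\frac{j\lambda\,\rho(u)^{-K-1}}{\sqrt{u^2+2u}}.\end{aligned}$$
Both $\rho(u)/u$ and $\sqrt{u^2+2u}/u$ decrease in $u$, and $u/\lambda\le1+1/(aK)$. The last expression is therefore at least
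$$e^{-3/a}(1+2/a)^{-1/2}\,j\,\rho^{-K-1}.$$
Finally, $\rho\le2(1+a)M$ and $j/M\ge\max(1/K,1/M)$. Lemma 3 gives the result. ∎

## Appendix C: Proof of Theorem 2

Let $p=P(A=1)\ge\epsilon$. Iterated expectations give
$$\begin{aligned}\frac{E\varphi}p={}&\int H_h(u)\Psi^W(u)\,du\\&+E\Big[\int H_h(u)\frac{\pi_D-\hat\pi_D}{\hat\pi_D}(u\mid\mathbf X)\,(\mu_1^W-\hat\mu_1)(u,\mathbf X)\,du\;\Big|\;A=1\Big]\\&+\frac1pE\Big[\frac{\pi_A-\hat\pi_A}{1-\hat\pi_A}(\mu_0^W-\hat\mu_0)\Big].\end{aligned}$$
By (2) and Taylor's theorem, the first term is within $C(b+h^\beta)$ of $\Psi(\delta)$. By the Cauchy–Schwarz inequality, the others are bounded in absolute value by $Cr_Ds_1$ and $Cr_As_0$.

Also $E\varphi^2\le Cw^2/h$, $|E\varphi|\le Cw$, and
$$|\hat\Psi(\delta)-E\varphi/p|\le\epsilon^{-1}\big\{|\mathbb P_n\varphi-E\varphi|+|E\varphi/p|\,|\mathbb P_nA-p|\big\}.$$
The right side has expectation at most $Cw/\sqrt{nh}$. ∎

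The only within-unit independence used here is that of $W$ and $\mathbf Y_1$ given $\mathcal U$.

## Appendix D: Proofs of Theorems 3 and 4

**Lemma 4.** *In any population, let $\xi\in[-1,1]$ be a function of $U$ with $\Delta=E[\xi/\alpha]>0$. If $n\Delta^{1/\beta}E[E(\xi\mid\mathbf Y_0)^2]\le1$, then $\mathcal R_n\ge c\Delta$.*

*Proof.* Draw units from the population independently of $(\mathbf X,A,D)$, and add to $U$ an independent variable $\zeta$, uniform on $[-1,1]$. Let $\psi$ be a smooth function supported on $[-1,1]$ with $0\le\psi\le\psi(0)=1$. Put $h=\Delta^{1/\beta}$.

Under exposure $d$, let all post-intervention outcomes equal $R$ if $\zeta\le v\,\psi((d-\delta)/h)\,\xi$, and equal one otherwise. Without the intervention, use the threshold zero. This is a randomized experiment with
$$\Psi(d)=\tfrac12(R-1)\,v\,h^\beta\,\psi((d-\delta)/h).$$
Assumption 3 holds for $v=0$ and for a small constant $v>0$.

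The one-unit likelihood ratio between these two models is $1\pm Av\,\psi((D-\delta)/h)E(\xi\mid\mathbf Y_0)$. Their chi-squared divergence is at most
$$2v^2h\,E[E(\xi\mid\mathbf Y_0)^2]/\epsilon\le2v^2/(\epsilon n).$$
For small $v$, the total variation distance between the $n$-unit laws is at most $1/2$. Le Cam's two-point bound gives the claim. ∎

Taking $\alpha\equiv1$ and $\xi\equiv n^{-\beta/(2\beta+1)}$ in Lemma 4, and using $\mathcal R_n\ge\mathcal I$, we obtain for every $R$
$$\mathcal R_n\ge c\,\{n^{-\beta/(2\beta+1)}+(1/K+1/M)\rho^{-K}\}.\tag{D1}$$

**Theorem 3.** The lower bound is (D1). For the upper bound, apply Theorem 2 with the bounded weight of Lemma 1(i) and $h\asymp n^{-1/(2\beta+1)}$. With known propensity scores, take $\hat\mu_0=\hat\mu_1=0$; both nuisance products vanish. ∎

**Theorem 4, upper bound.** Use Lemma 1(ii) with $k=k_*$, and note that $k_*+1\le C\log n$. Let $r_n=\max\{n^{-\beta/(2\beta+1)},\rho^{-k_*}\}$ and $h=\min(\delta,1-\delta)\,r_n^{1/\beta}$. Then $(nh)^{-1/2}\le Cr_n$. By the definition of $k_*$,
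$$\frac{\rho^{-k_*}e^{K\Gamma(k_*/K)}}{\sqrt{nh}}\le\rho^{-k_*}\sqrt{\rho^{-k_*/\beta}/h}\le Cr_n.$$
Theorem 2 gives the stated bound.

**Theorem 4, lower bound.** Take $z_1\sim\nu$, all other $z_m=1$, and two-point noise. Let $l=k_*+2$ and $\xi=T_l(z_1)$. By (A1), (A2) and Lemma 2,
$$\Delta=\frac{\rho-1}{\rho+1}\rho^{-l},\qquad E[E(\xi\mid\mathbf Y_0)^2]=\gamma_l/2.$$
If $l>K$, then $\gamma_l=0$. Otherwise, Lemma 2 and the maximality of $k_*$ give
$$n\Delta^{1/\beta}\gamma_l\le n\rho^{-(k_*+1)/\beta}e^{-2K\Gamma((k_*+1)/K)}<1.$$
Since $1+a\le\rho\le2$, Lemma 4 yields $\mathcal R_n\ge c\rho^{-k_*}$. Combine this with (D1).

**Theorem 4, threshold.** The function $\Gamma(s)/s$ increases strictly from $0$ to $\log2$. For $R>8M+1$ we have $\rho<2$, so $s_*$ exists and is unique. The ratio $k_*/\log n$ converges to the largest $y\in[0,\kappa]$ satisfying
$$\frac{y\log\rho}\beta+2\kappa\,\Gamma(y/\kappa)\le1.$$
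By the bounds just proved, the usual exponent is attained exactly when this limit is at least $y_0=\beta/\{(2\beta+1)\log\rho\}$. That is equivalent to $y_0\le\kappa$ and $\Gamma(y_0/\kappa)\le(y_0/\kappa)\log\rho$, and hence to $y_0/\kappa\le s_*$. ∎

## Appendix E: Proof of Theorem 5

We use a randomly truncated geometric series, a familiar device for estimating reciprocal means (see Moka et al., 2019). Draw $N$ with $P(N=j)=a(1+a)^{-j-1}$ for $j\ge0$. Then draw calendar periods $m_1,\dots,m_N$ independently and uniformly. Averaging over these draws,
$$E\prod_{i=1}^Nz_{m_i}=E\,\bar z^N=\frac a{1+a-\bar z}=\frac1\alpha.$$

Number the baseline times $1,\dots,KM$ and mark time $KM+1$. Process the draws in order. For draw $i$, mark the earliest of the $K$ baseline occurrences of period $m_i$ that is at least $q$ away from every time already marked. If there is none, declare failure. Return zero on failure, and otherwise return the product of the $Z$ values at the marked baseline times. Let $W$ be the average of this output over the draws.

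Clearly $|W|\le1$. It uses only times up to $KM+1-q$, so it is independent of $\mathbf Y_1$ given $\mathcal U$. On success, the marked observations are independent and their product has mean $\prod_iz_{m_i}$. The bias is therefore at most the probability of failure.

Since $2q\le M$, an earlier mark excludes at most one of the $K$ occurrences. It can do so only if its calendar period is at circular distance less than $q$ from $m_i$. Failure thus requires some draw to have $K$ such predecessors, counting the initial mark. For any given set of $K+1$ of the $N+1$ items, the probability that the last is this close to all the others is at most $(2q/M)^K$. Using $E\binom Nr=a^{-r}$, we get
$$P(\text{failure})\le E\binom{N+1}{K+1}\Big(\frac{2q}M\Big)^K=(a^{-K}+a^{-K-1})\Big(\frac{2q}M\Big)^K=\frac{R+1}2\Big\{\frac{(R-1)q}M\Big\}^K.$$
The proof of Theorem 2 applies to this weight and gives the upper bound on the risk.

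For the lower bound, take the models behind (D1) with $M/q$ periods, and repeat every observation $q$ times. Their post-intervention outcomes are constant given $\mathcal U$, so the resulting noise has range $q$. The target and the information in the data are unchanged. For fixed $K$, (D1) with $M/q$ periods is of order $n^{-\beta/(2\beta+1)}+(q/M)^K$. ∎
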